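# A Short Proof of the Statistical Bounds for Tail-Aware Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-Aware Direct Preference Optimization (TDPO; Anonymous, 2026) fits a Bradley–Terry model whose scores are powers of the policy density ratio. Its main guarantee consists of two finite-sample upper bounds and a minimax lower bound. We give a shorter, self-contained proof of all three. One identity for the Hellinger affinity of two logistic labels handles the probability in both directions, so Bernstein's inequality, KL calculations and Pinsker's inequality are not needed. The lower bound uses one construction for every Rényi order and reduces to a second difference of a power function. The assumptions are unchanged. The factor $\frac{448}{3}e^{2V}$ in the squared logit error improves to $32e^V$, and the lower bound holds for every sample size.

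## 1 Introduction and background

Direct preference methods express the reward through the policy and then fit the policy by logistic regression (Rafailov et al., 2023). The regularizer determines the link between reward and policy. Anonymous (2026), henceforth *the TDPO paper*, uses an exponentiated Rényi penalty of order $\alpha>1$ and strength $\beta>0$.

Let $\rho_X$ be the prompt distribution and $\pi_0$ the reference policy. A policy $\pi\ll\pi_0$ is described by its density ratio $\nu_\pi=d\pi/d\pi_0$, which is nonnegative and has $\pi_0$-mean one at each prompt. Its TDPO logit is

$$\Delta_\pi(x,y^+,y^-)=\beta\left[\nu_\pi(x,y^+)^{\alpha-1}-\nu_\pi(x,y^-)^{\alpha-1}\right].\tag{1}$$

Theorems 4.4–4.6 of the TDPO paper show that the regularized gap has optimal rate $n^{-1}$ for $\alpha\le2$ and $n^{-\alpha/[2(\alpha-1)]}$ for $\alpha>2$. They also bound the unregularized gap. The proof there, the only one we know of, uses a Bernstein analysis of the logistic loss, five curvature inequalities, and two separate testing constructions.

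**Contributions.** First, we derive both statistical estimates from one scalar identity. Second, we obtain the upper bounds from the elementary inequality $1-t^{p}\ge\min(1,p)(1-t)$, with no Taylor remainders and no separate case $\alpha=2$. Third, we prove the lower bound by adding the gaps in two environments. Young's inequality then eliminates the estimator's output, so no test has to be built from it.

## 2 Related work and notation

**Regularized preference learning.** The closest work is the TDPO paper. We keep its route from logit error to policy error through the pairing $S$ of Appendix A.2. We also keep its bound on density ratios and its final Cauchy–Schwarz steps for the unregularized gap. Our hard instance extends its three-response instance for $\alpha>2$ to all orders.

For other penalties, Huang et al. (2025) treat mixed $\chi^2$–KL regularization, and Zhao et al. (2026a;b) use convex conjugates for strongly convex $f$-divergences and forward KL. Erol & Guo (2026) combine Bregman identities with rare action pairs for forward KL. The function $F$ below is a Fenchel–Young loss (Blondel et al., 2019).

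**Hellinger methods.** Applying Markov's inequality to the square root of a likelihood ratio is classical (Barron & Cover, 1991; Zhang, 2006). Wu et al. (2026, Lemma D.1), among others, use a Hellinger argument for Bradley–Terry data. The comparison of affinity with overlap is due to Le Cam (1973), and Donoho & Liu (1991) use Hellinger distance to determine rates from both sides. Separating two optimization problems by the sum of their excess losses appears in Agarwal et al. (2012). We claim no novelty for these tools or for the elementary Lemma 3.1, only for the shorter proof they give together.

**Notation.** Put $p=\alpha-1$ and $q=\alpha/(\alpha-1)$, so that $1/\alpha+1/q=1$ and $q-1=1/p$. Write $\sigma(t)=(1+e^{-t})^{-1}$. Let $X\sim\rho_X$, and let $Y^+,Y^-$ be conditionally independent draws from $\pi_0(\cdot\mid X)$. The law of this triple is $\mathcal M_0$, and the law of $(X,Y^+)$ is $\mathcal P_0$. Unmarked expectations and $L^2$ norms refer to these measures.

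## 3 From Rényi RLHF to two scalar identities

The data $\mathcal D_n$ consist of $n$ independent copies of $(X,Y^+,Y^-,L)$. Given the triple, the binary label $L$ equals one with probability $\sigma(r_\star(X,Y^+)-r_\star(X,Y^-))$. TDPO returns any minimizer $\hat\pi$, over a class $\mathcal H$, of the empirical logistic loss with logits (1). Thus $\hat\pi$ maximizes the likelihood. The objectives are

$$J(\pi)=\mathbb E[\nu_\pi r_\star],\qquad J_{\rm reg}(\pi)=J(\pi)-\frac\beta\alpha\,\mathcal C_\alpha(\pi),\qquad \mathcal C_\alpha(\pi)=\mathbb E[\nu_\pi^\alpha].$$

The Rényi trust region $\Pi_\epsilon$ consists of the policies with $\mathbb E[\nu_\pi^\alpha\mid X]\le e^{p\epsilon}$ almost surely.

### 3.1 The regularized gap is the slack in Young's inequality

For $z,s\ge0$, Young's inequality states that

$$F(z,s):=\frac{z^\alpha}{\alpha}+\frac{s^q}{q}-zs\ge0,\tag{2}$$

with equality exactly when $s=z^p$. Suppose that a policy $\pi^\dagger$ with ratio $u$ satisfies

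$$r_\star(x,y)=\beta u(x,y)^p+b(x).\tag{3}$$

Let $\pi$ have ratio $v$, and let $u,v$ have finite $\alpha$-moments. Since $\mathbb E[u-v\mid X]=0$, the term $b$ cancels at each prompt. Using $u^{pq}=u^\alpha$, we get

$$J(\pi^\dagger)-J(\pi)=\beta\,\mathbb E[u^p(u-v)],\qquad J_{\rm reg}(\pi^\dagger)-J_{\rm reg}(\pi)=\beta\,\mathbb E F(v,u^p).\tag{4}$$

In particular, $\pi^\dagger$ is the unique maximizer of $J_{\rm reg}$.

### 3.2 The logistic affinity has a closed form

The affinity of two laws is $\mathsf A(P,Q)=\int\sqrt{dP\,dQ}$. By independence, $\mathsf A(P^n,Q^n)=\mathsf A(P,Q)^n$. If $P,Q$ are the laws of one observation under logits $\Delta,\Delta'$, then $\mathsf A(P,Q)=\mathbb E\,a(\Delta,\Delta')$, where

$$a(s,t)=\sqrt{\sigma(s)\sigma(t)}+\sqrt{\sigma(-s)\sigma(-t)}.$$

**Lemma 3.1** (Logistic affinity)**.** *For all real $s,t$,*

$$1-a(s,t)^2=\frac{\sinh^2((s-t)/4)}{\cosh(s/2)\cosh(t/2)}.\tag{5}$$

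The denominator lies in $[1,e^V]$ when $|s|,|t|\le V$. The upper bounds use the right endpoint of this interval, and the lower bound uses the left.

## 4 Theory: the upper and lower bounds

The assumptions are those of the TDPO paper, and we keep its numbering.

**Assumption 4.1** (Finite class)**.** $\mathcal H$ is finite and nonempty, and $\hat\pi$ minimizes the empirical logistic loss over it.

**Assumption 4.2** (Realizability and compatibility)**.** The maximizer $\pi^\dagger$ of $J_{\rm reg}$ lies in $\mathcal H$. For almost every $x$, with $m(x)=\operatorname{ess\,inf}_y r_\star(x,y)$,

$$\beta\ge\beta_\star(x):=\left(\mathbb E_{\pi_0(\cdot\mid x)}\big[(r_\star(x,Y)-m(x))^{1/p}\big]\right)^p.$$

Consequently, (3) holds with $u=\nu_{\pi^\dagger}$ (see Appendix B).

**Assumption 4.3** (Bounded logits)**.** For some $V>0$, every $\pi\in\mathcal H$ satisfies $|\Delta_\pi|\le V$ almost surely under $\mathcal M_0$.

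For $\delta\in(0,1)$, set

$$\eta=\sqrt{\frac{32e^V\log(|\mathcal H|/\delta)}{n}},\qquad K=\left(1+\frac V\beta\right)^{1/p},\qquad R_\star=\sqrt{\mathbb E\operatorname{Var}_{\pi_0}(r_\star\mid X)}.$$

**Theorem 4.4** (Unregularized gap)**.** *Under Assumptions 4.1–4.3, we have $\mathcal C_\alpha(\pi^\dagger)\le1+V/\beta$. With probability at least $1-\delta$,*

$$|J(\pi^\dagger)-J(\hat\pi)|\le\begin{cases}\dfrac{K^{2-\alpha}\,\eta R_\star}{\beta(\alpha-1)},&1<\alpha\le2,\\[2ex] \mathcal C_\alpha(\pi^\dagger)^{1/2}\,\beta^{\frac{\alpha-2}{2(\alpha-1)}}\,\eta^{\frac{\alpha}{2(\alpha-1)}},&\alpha>2.\end{cases}\tag{6}$$

**Theorem 4.5** (Regularized gap)**.** *Under the same assumptions and on the same event,*

$$0\le J_{\rm reg}(\pi^\dagger)-J_{\rm reg}(\hat\pi)\le\begin{cases}\dfrac{K^{2-\alpha}\,\eta^2}{\beta(\alpha-1)},&1<\alpha\le2,\\[2ex] \beta^{-\frac1{\alpha-1}}\,\eta^{\frac\alpha{\alpha-1}},&\alpha>2.\end{cases}\tag{7}$$

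**Comparison of constants.** The TDPO paper sets $\varepsilon_2^2=\frac{448}{3}e^{2V}\log(|\mathcal H|/\delta)/n$. Its bounds are (6) and (7) with $\varepsilon_2/\sqrt2$ in place of $\eta$, except that (7) at $\alpha=2$ has $\varepsilon_2/2$. Since $\eta^2/\varepsilon_2^2=\frac3{14}e^{-V}<\frac14$, all six of its bounds follow with their stated constants.

**Theorem 4.6** (Minimax lower bound)**.** *Fix $\alpha>1$ and $\beta,\epsilon>0$. There are constants $c>0$ and $V<\infty$ and a positive reference policy on three responses, all depending only on $(\alpha,\beta,\epsilon)$, such that the following holds.*

*For every $n\ge1$, there are one-prompt environments with rewards $r_\pm$ whose regularized optimizers $\pi_\pm$ over the whole simplex lie in $\Pi_\epsilon$. Both environments satisfy Assumption 4.2 for any class containing $\pi_\pm$, and every policy has $|\Delta_\pi|\le V$. Every possibly randomized estimator $\hat\pi_n$ with values in the simplex satisfies*

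$$\max_{\theta\in\{+,-\}}\mathbb E_\theta\big[J_{{\rm reg},\theta}(\pi_\theta)-J_{{\rm reg},\theta}(\hat\pi_n)\big]\ge\begin{cases}c\,n^{-1},&1<\alpha\le2,\\ c\,n^{-\alpha/[2(\alpha-1)]},&\alpha>2.\end{cases}\tag{8}$$

Table 1: Ingredients of the two proofs.

| Step | TDPO paper | This paper |
|---|---|---|
| Logit error | Strong convexity, variance-to-mean bound, Bernstein | Identity (5), Markov |
| Policy error | Conditional variance identity, curvature lemma via Taylor's formula | Direct pairing, $1-t^p\ge\min(1,p)(1-t)$ |
| Hard constructions | Two | One |
| Loss of an estimator | A test for each construction, curvature lemma | One second difference |
| Closeness of data laws | KL chain rule, Taylor's formula, Pinsker | Identity (5), Cauchy–Schwarz |

## 5 Discussion

The lower-bound proof explains why the rate changes at $\alpha=2$. Preference data cannot resolve a change of size $h\asymp n^{-1/2}$ in the score $\nu_\pi^p$. Failing to resolve it costs a second difference of $s^q$ with step $h$. This has order $h^2$ at $s=1$ and order $h^q$ at $s=0$, and the latter is larger exactly when $\alpha>2$.

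We do not claim that the constants or the unregularized rates are optimal. The geometric results in Section 5 of the TDPO paper are separate from its statistical guarantee and are not treated here.

## References

Alekh Agarwal, Peter L. Bartlett, Pradeep Ravikumar, and Martin J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58(5), 2012.

Anonymous. Tail-aware direct preference optimization. Submission to ICLR 2027, 2026.

Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

Mathieu Blondel, André F. T. Martins, and Vlad Niculae. Learning classifiers with Fenchel–Young losses: Generalized entropies, margins, and algorithms. In *AISTATS*, 2019.

David L. Donoho and Richard C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.

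Melihcan Erol and Chenghao Guo. The quadratic price of coverage in forward KL contextual bandits. arXiv:2612.33664, 2026.

Audrey Huang, Wenhao Zhan, Tengyang Xie, Jason D. Lee, Wen Sun, Akshay Krishnamurthy, and Dylan J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via $\chi^2$-preference optimization. In *ICLR*, 2025.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1), 1973.

Rafael Rafailov, Archit Sharma, Eric Mitchell, Christopher D. Manning, Stefano Ermon, and Chelsea Finn. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

Di Wu, Chengshuai Shi, Jing Yang, and Cong Shen. $f$-divergence regularized RLHF: Two tales of sampling and unified analyses. arXiv:2605.06977, 2026.

Tong Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.

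Qingyue Zhao, Kaixuan Ji, Heyang Zhao, Tong Zhang, and Quanquan Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. In *ICLR*, 2026a.

Qingyue Zhao, Kaixuan Ji, Heyang Zhao, and Quanquan Gu. Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214, 2026b.

## A Proofs

### A.1 Proof of Lemma 3.1

Consider the unit vectors

$$\mathbf e_s=\left(\sqrt{\sigma(s)},\sqrt{\sigma(-s)}\right)=\frac{(e^{s/4},e^{-s/4})}{\sqrt{2\cosh(s/2)}}.$$

The inner product of $\mathbf e_s$ and $\mathbf e_t$ is $a(s,t)$. Their determinant is $\sinh((s-t)/4)/\sqrt{\cosh(s/2)\cosh(t/2)}$. These are the cosine and sine of the same angle, so their squares sum to one. □

### A.2 Proof of Theorems 4.4 and 4.5

**Step 1: Bound the logit error.** For $\pi\in\mathcal H$, put $D_\pi=\Delta_{\pi^\dagger}-\Delta_\pi$, and let $P_\pi$ be the law of one observation with logit $\Delta_\pi$. By (3), the true law is $P_{\pi^\dagger}$. Jensen's inequality, (5) and $|\sinh t|\ge|t|$ give

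$$\mathsf A(P_\pi,P_{\pi^\dagger})^2\le\mathbb E\,a(\Delta_\pi,\Delta_{\pi^\dagger})^2\le1-\frac{\|D_\pi\|_2^2}{16e^V}.$$

If $\hat\pi=\pi$, the likelihood ratio $dP_\pi^n/dP_{\pi^\dagger}^n$ is at least one. Markov's inequality for its square root yields

$$\mathbb P(\hat\pi=\pi)\le\mathsf A(P_\pi,P_{\pi^\dagger})^n\le\exp\left(-\frac{n\|D_\pi\|_2^2}{32e^V}\right).$$

This is at most $\delta/|\mathcal H|$ whenever $\|D_\pi\|_2>\eta$. Summing over such $\pi$ shows that $\|D_{\hat\pi}\|_2\le\eta$ with probability at least $1-\delta$. We work on this event.

**Step 2: Bound the policy error.** Let $\pi\in\mathcal H$. Assumption 4.3 gives $\nu_\pi(x,y)^p\le\nu_\pi(x,y')^p+V/\beta$ almost surely. The set $\{y':\nu_\pi(x,y')\le1\}$ has positive reference mass, because the ratio has mean one. Hence $\nu_\pi\le K$ almost surely, and $\mathcal C_\alpha(\pi)\le K^p\,\mathbb E\nu_\pi=1+V/\beta$.

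Write $u=\nu_{\pi^\dagger}$, $v=\nu_{\hat\pi}$, $d=u-v$, $f=u^p-v^p$ and $S=\mathbb E[df]$. Then $D_{\hat\pi}=\beta[f(X,Y^+)-f(X,Y^-)]$. Given $X$, the variable $d(X,Y^+)$ has mean zero and is independent of $f(X,Y^-)$. Therefore, by Cauchy–Schwarz,

$$\beta S=\mathbb E\big[d(X,Y^+)\,D_{\hat\pi}\big]\le\eta\|d\|_2.\tag{9}$$

For $t\in[0,1]$ we have $1-t^p\ge\min(1,p)(1-t)$. Indeed, $t^p\le t$ if $p\ge1$, and $t^p$ lies below its tangent at $1$ if $p\le1$. Taking $t=\min(u,v)/\max(u,v)$ gives, wherever $d\ne0$,

$$df\ge\min(1,p)\,\max(u,v)^{p-1}\,d^2.\tag{10}$$

If $\alpha\le2$, then $\max(u,v)\le K$ gives $S\ge pK^{p-1}\|d\|_2^2$. If $\alpha>2$, then $\max(u,v)\ge|d|$ gives $S\ge\mathbb E|d|^\alpha\ge\|d\|_2^\alpha$. Comparing with (9),

$$\|d\|_2\le\begin{cases}K^{1-p}\eta/(\beta p),&\alpha\le2,\\ (\eta/\beta)^{1/p},&\alpha>2.\end{cases}\tag{11}$$

**Step 3: Bound the two gaps.** Expanding (2) gives $F(v,u^p)+F(u,v^p)=df$, and both summands are nonnegative. By (4) and (9),

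$$0\le J_{\rm reg}(\pi^\dagger)-J_{\rm reg}(\hat\pi)\le\beta S\le\eta\|d\|_2.$$

Substituting (11) proves (7).

For the unregularized gap with $\alpha\le2$, substitute (11) into

$$|J(\pi^\dagger)-J(\hat\pi)|=\big|\mathbb E\big[d\,(r_\star-\mathbb E[r_\star\mid X])\big]\big|\le R_\star\|d\|_2.$$

For $\alpha>2$, (10) gives $u^{p-1}d^2\le df$. Then (4), Cauchy–Schwarz, (9) and (11) yield

$$|J(\pi^\dagger)-J(\hat\pi)|^2\le\beta^2\,\mathbb E[u^{p+1}]\,\mathbb E[u^{p-1}d^2]\le\beta^2\mathcal C_\alpha(\pi^\dagger)\,S\le\mathcal C_\alpha(\pi^\dagger)\,\beta^{1-1/p}\eta^{q}.$$

This proves (6). □

### A.3 Proof of Theorem 4.6

**Step 1: Construct the environments.** Put $h=1/(4\beta\sqrt n)$. Let $s=1$ if $\alpha\le2$, and $s=0$ otherwise. On the responses $\{1,2,3\}$, take $\pi_0=(w,w,1-2w)$ and define

$$z_1=(s+2h)^{1/p},\qquad z_2=s^{1/p},\qquad z_3=\frac{1-w(z_1+z_2)}{1-2w},$$

$$u_+=(z_1,z_2,z_3),\qquad u_-=(z_2,z_1,z_3),\qquad r_\pm=\beta u_\pm^p.$$

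Both $u_\pm$ have mean one. Since $z_1,z_2$ are bounded uniformly in $n$, we have $z_3\to1$ and $\mathbb Eu_\pm^\alpha\to1$ as $w\to0$, uniformly in $n$. Fix $w\in(0,1/3)$ so that $z_3>0$ and $\mathbb Eu_\pm^\alpha\le e^{p\epsilon}$ for all $n$.

The policies $\pi_\pm=u_\pm\pi_0$ then lie in $\Pi_\epsilon$, and by (4) they are the unique optimizers. Compatibility holds because $r_\pm\ge0$ implies $\beta_\star\le(\mathbb E\,r_\pm^{1/p})^p=\beta$. Every policy has ratio at most $1/w$, so $V=\beta w^{-p}$ bounds all logits.

**Step 2: Add the two gaps.** Let $G_\pm(\pi)$ be the regularized gaps of an arbitrary policy $\pi$, and put $z=\nu_\pi(1)$. Since $F\ge0$, we may keep only response $1$ in (4):

$$\frac{G_+(\pi)+G_-(\pi)}{\beta w}\ge F(z,s+2h)+F(z,s)=2F(z,s+h)+\frac{(s+2h)^q-2(s+h)^q+s^q}{q}.$$

The first term on the right is nonnegative. By the mean value theorem for second differences, the second equals $\xi^{q-2}h^2/p$ for some $\xi\in(s,s+2h)$.

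If $\alpha\le2$, then $q\ge2$ and $\xi>1$, so $\xi^{q-2}\ge1$. If $\alpha>2$, then $1<q<2$ and $\xi<2h$, so $\xi^{q-2}\ge h^{q-2}/2$. With $\kappa=\min(2,q)$, every policy therefore satisfies

$$G_+(\pi)+G_-(\pi)\ge\gamma:=\frac{\beta w}{2p}\,h^\kappa.\tag{12}$$

**Step 3: Bound the overlap of the data laws.** Since $|r_+-r_-|\le2\beta h$, the two logits differ by at most $4\beta h=n^{-1/2}$. By (5) and $\sinh t\le2t$ on $[0,1]$, every response pair has $a(\Delta_{\pi_+},\Delta_{\pi_-})^2\ge1-1/(4n)$.

Let $Q_\pm$ be the probability mass functions of $\mathcal D_n$. Cauchy–Schwarz, with sums over all datasets, gives

$$\frac34\le\left(1-\frac1{4n}\right)^n\le\left(\sum\sqrt{Q_+Q_-}\right)^2\le\sum\min(Q_+,Q_-)\cdot\sum\max(Q_+,Q_-).$$

The last factor is at most $2$, so $\sum\min(Q_+,Q_-)\ge3/8$.

Given the data, the estimator has the same distribution in both environments. Let $g_\pm\ge0$ be its gaps averaged over that distribution. By (12), $g_++g_-\ge\gamma$ for every dataset. Thus

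$$\mathbb E_+G_+(\hat\pi_n)+\mathbb E_-G_-(\hat\pi_n)=\sum(Q_+g_++Q_-g_-)\ge\gamma\sum\min(Q_+,Q_-)\ge\frac{3\gamma}8.$$

The larger of the two risks is at least $3\gamma/16=c\,n^{-\kappa/2}$, where $c=\frac{3\beta w}{32p}(4\beta)^{-\kappa}$. This is (8). □

## B On the score form in Assumption 4.2

The TDPO paper records (3) within Assumption 4.2, as a consequence of compatibility. For completeness we verify it directly, under the condition $\mathbb E_{\pi_0(\cdot\mid x)}|r_\star|^q<\infty$ that the paper uses to define the optimizer.

Fix $x$. For $t\ge0$, let

$$u_t=\left(\frac{r_\star(x,\cdot)-m(x)+t}{\beta}\right)^{1/p}.$$

The reference mean of $u_t$ is continuous and strictly increasing in $t$. It equals $(\beta_\star(x)/\beta)^{1/p}\le1$ at $t=0$ and is at least one at $t=\beta$. It therefore equals one at a unique $t(x)$, which is measurable in $x$ by monotonicity.

Now $u=u_{t(x)}$ is a density ratio with finite $\alpha$-moment, and it satisfies (3) with $b=m-t$. Applying (4) at the prompt $x$ shows that it is the unique optimizer. Hence $u=\nu_{\pi^\dagger}$. □
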